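# Critical inertia for self-adaptive shrinking projection algorithms with small step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive inertial shrinking projection algorithms of Tan and Cho never increase their step size, but they accept inertial parameters from an arbitrary interval $[-\theta,\theta]$. We ask how large $\theta$ must be before inertia can make up for a step size $\lambda$ that is too small. Fix a solvable Lipschitz pseudomonotone variational inequality in a real Hilbert space and a feasible starting point that is not a solution, and take the second starting point within $\lambda$ of it. If $\theta<\sqrt3/2$, then at least $c/\lambda$ iterations are needed to halve the distance to the solution set, and the iterates fill out the Tikhonov arc as $\lambda\to0$. For gradient mappings the same holds for every $\theta<1$. The value $1$ is sharp: started at rest from an interior point with constant inertia $\theta>1$, the algorithms make a step of length bounded away from zero within $O(\log(1/\lambda))$ iterations. We also treat $\theta=1$ for unconstrained convex minimization with nonnegative inertia. Examples show that our exponents for the speed and for the distance to the arc are optimal, and that for $\theta>3/4$ the constants cannot be uniform in the problem.

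*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Pseudomonotone variational inequality, shrinking projection method, inertial parameter, self-adaptive step size, Tikhonov regularization.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$. We consider the problem
$$\text{(VIP)}\qquad \text{find } x^*\in C \text{ with } \langle Ax^*,p-x^*\rangle\ge0\quad\text{for all }p\in C,$$
and write $S=\mathrm{VI}(C,A)$ for its solution set.

Korpelevich's extragradient method [10] has two standard variants with a single projection onto $C$, due to Tseng [17] and to Censor, Gibali and Reich [6]. Such methods can be made strongly convergent by projecting the starting point onto half-spaces that contain $S$. This is Haugazeau's device (see [2]), and the version that keeps all the half-spaces is the shrinking projection method of Takahashi, Takeuchi and Kubota [13]. Tan and Cho [15] combined it with inertial extrapolation [1, 12] and a self-adaptive step size. Given $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $C_1=H$, both of their algorithms have the form
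$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAw_n),\\
\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\},\\
C_{n+1}=\{p\in C_n:\|z_n-p\|^2\le\|w_n-p\|^2-\pi_n\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{1.1}$$
where a quotient with zero denominator is $+\infty$. In the subgradient extragradient version,
$$z_n=P_{T_n}(w_n-\lambda_nAy_n),\qquad \pi_n=\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big),\tag{1.2}$$
with $T_n=\{p:\langle w_n-\lambda_nAw_n-y_n,p-y_n\rangle\le0\}$. In the Tseng version,
$$z_n=y_n-\lambda_n(Ay_n-Aw_n),\qquad \pi_n=\Big(1-\frac{\mu^2\lambda_n^2}{\lambda_{n+1}^2}\Big)\|w_n-y_n\|^2.\tag{1.3}$$
We disregard the stopping test $w_n=y_n$.

The step size in (1.1) never increases, so a small value $\lambda=\lambda_1$ is kept forever. On the other hand, the convergence theorems of [15] allow $\theta_n\in[-\theta,\theta]$ for any $\theta$. This suggests a question: *how much inertia is needed for the iterates to keep moving when $\lambda\to0$?*

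For the explicit iteration $x_{n+1}=w_n-\lambda Aw_n$, a geometric series shows that the critical value is $1$. That argument is not available for (1.1), where inertia only moves the point at which a half-space is generated. Steps of order $\sqrt\lambda$ occur even without inertia (Example 4.1), and the steps can grow geometrically with $\theta<1$ (Example 4.2).

Let $A$ be Lipschitz and pseudomonotone, $S\ne\emptyset$, $x_0\in C\setminus S$ and $\|x_1-x_0\|\le\lambda$. Put $R=\operatorname{dist}(x_0,S)$ and $r_n=\|x_n-x_0\|$. For $0\le r\le R$, let $u(r)$ solve (VIP) on $\{p\in C:\|p-x_0\|\le r\}$. We call $u([0,R])$ the *Tikhonov arc*. A class of inertial sequences has *property* $(\mathrm P_\alpha)$ if for every $R'<R$ there are $K,\lambda_*>0$ such that
$$r_{n+1}-r_n\le K\lambda^{\alpha},\qquad \|x_n-u(r_n)\|\le K\lambda^{\alpha/2}\tag{1.4}$$
whenever $\lambda\le\lambda_*$, $n\ge2$ and $r_n\le R'$, uniformly over the class and over $x_1$. For both algorithms we prove the following.

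1. The class $|\theta_n|\le\theta$ has $(\mathrm P_1)$ if $\theta<\sqrt3/2$ (Theorem 3.6).
2. If $A$ is a gradient, it has $(\mathrm P_1)$ for every $\theta<1$ (Theorem 3.8).
3. If $C=H$ and $A$ is the gradient of a convex function, the class $0\le\theta_n\le1$ has $(\mathrm P_{1/2})$ (Theorem 3.9).
4. If $\theta_n\equiv\theta>1$ and $x_1=x_0\in\operatorname{int}C$, then $r_{n+1}-r_n\ge c$ for some $n=O(\log(1/\lambda))$, with $c>0$ independent of $\lambda$ (Theorem 3.10).

Thus the critical inertia is exactly $1$ for pseudomonotone gradients. For general pseudomonotone mappings it lies in $[\sqrt3/2,1]$, and we do not determine it.

The closest earlier work on inertial methods of this type [11, 15, 16] concerns $n\to\infty$ with the parameters fixed, and the convergence theorems of [15] do not distinguish between values of $\theta$. The arc is the approximating curve of Browder [5]; see [7] for monotone and [14] for pseudomonotone mappings. Its parametrization by the radius is that of Ivanov regularization. Anchored extragradient methods are related to Tikhonov flows in [4], but there the regularizing term is part of the iteration. A differential equation built from Haugazeau's projection is studied in [3], which differs from letting the inner step size vanish. Without inertia, (1.4) follows at once from Lemma 3.4. The substance of this paper lies in the inertial ranges.

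Section 2 fixes notation and recalls standard facts. The four theorems are proved in Section 3. Section 4 contains the examples, and Section 5 states what remains open.

## 2. Preliminaries

We write $B_r=\{p:\|p\|\le r\}$, $\hat p=p/\|p\|$ and $t^+=\max\{t,0\}$. The normal cone of $C$ at $y$ is $N_C(y)$. A mapping $A$ is *pseudomonotone* if $\langle Ap,p'-p\rangle\ge0$ implies $\langle Ap',p'-p\rangle\ge0$.

If $D$ is nonempty, closed and convex and $x=P_D0$, then
$$\langle x,p\rangle\ge\|x\|^2,\qquad \|p-x\|^2\le\|p\|^2-\|x\|^2\qquad(p\in D).\tag{2.1}$$

Suppose that $A=\nabla f$ is continuous and pseudomonotone. If the derivative of $f$ along a segment is nonnegative at the initial point, it is nonnegative on the whole segment. Hence
$$\langle Ay,p-y\rangle\ge0\Rightarrow f(p)\ge f(y),\qquad f(p)\le f(y)\Rightarrow\langle Ay,p-y\rangle\le0.\tag{2.2}$$

**Lemma 2.1** ([8, 18]). *Let $D\subset H$ be nonempty, closed and convex, and let $A$ be continuous and pseudomonotone on $D$. A point $x^*\in D$ belongs to $\mathrm{VI}(D,A)$ if and only if $\langle Ap,p-x^*\rangle\ge0$ for all $p\in D$. The set $\mathrm{VI}(D,A)$ is closed and convex, and it is nonempty if $D$ is bounded.*

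## 3. Main results

Throughout this section, $\{x_n\}$ is generated by (1.1) with either (1.2) or (1.3), under the following conditions.

- **(C1)** $C$ is closed and convex, and $S\neq\emptyset$.
- **(C2)** $A:H\to H$ is pseudomonotone and $L$-Lipschitz continuous.
- **(C3)** $x_0\in C\setminus S$, $\lambda_1=\lambda$, $\|x_1-x_0\|\le\lambda$, and $\{\theta_n\}$ is bounded.

We translate so that $x_0=0$, and put
$$q=P_S0,\qquad R=\|q\|,\qquad M=1+\sup_{p\in B_{4R}}\|Ap\|,\qquad \beta=8M\lambda .$$
We always take $\lambda$ so small that $\lambda L\le\mu/2$ and $2\beta<R$. Then $\lambda_n=\lambda$ for all $n$. Constants, including those in $O(\cdot)$, may depend on $A,C,x_0,\mu,\theta,R'$, but not on $\lambda,n,x_1$ or $\{\theta_n\}$.

### 3.1. The Tikhonov arc and the half-spaces

**Lemma 3.1.** *For $0\le r\le R$, the set $\mathrm{VI}(C\cap B_r,A)$ is a single point $u(r)$, with $\|u(r)\|=r$ and $u(R)=q$. For $0<r<R$ there is $m(r)\in(0,M]$ such that*
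$$\langle Au(r)+m(r)\hat u(r),\,p-u(r)\rangle\ge0\qquad(p\in C).\tag{3.1}$$
*For $s\le r$ we have $\langle u(s),u(r)-u(s)\rangle\ge0$, and hence $\|u(r)-u(s)\|^2\le r^2-s^2$.*

*Proof.* The solution set is nonempty and convex by Lemma 2.1. A solution of norm less than $r$ would belong to $S$, which is impossible. So the solution set lies on a sphere and is a single point. Clearly $u(R)=q$.

Since $0\in C\cap\operatorname{int}B_r$, the sum rule for normal cones gives (3.1) with some $m(r)\ge0$, which we fix. We have $m(r)>0$ because $u(r)\notin S$, and $p=0$ gives $m(r)\le M$.

For $0<s<r$, Lemma 2.1 gives $\langle Au(s),u(r)-u(s)\rangle\le0$. Now apply (3.1) at $s$ with $p=u(r)$. The case $s=0$ is trivial. □

By (3.1), $u(r)$ solves the Tikhonov problem for $A+\varepsilon I$ with $\varepsilon=m(r)/r$.

The next lemma says that $A$ is almost monotone near the arc, away from $S$. Part (ii) is a derivative-free form of the classical condition that the Jacobian of a pseudomonotone mapping is positive semidefinite on $(Ap)^\perp$; see [9].

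**Lemma 3.2.** *Let $0<\bar R<R$ and $\eta>0$. There are $m_0,\delta>0$ with the following properties.*

(i) *$m(r)\ge m_0$ for $0<r\le\bar R$.*

(ii) *If $r\le\bar R$ and $p,p'\in C$ are within $\delta$ of $u(r)$, then*
$$\langle Ap',p-p'\rangle\le(1+\eta)\langle Ap,p-p'\rangle^+ .$$

(iii) *If $0<a<b\le\bar R$ and $b^2-a^2\le\delta^2$, then $\varkappa=(1+\eta)m(a)/m(b)$ satisfies $\varkappa\ge1$ and*
$$\|\hat u(a)-\hat u(b)\|^2\le2\Big(1-\frac1\varkappa\Big)\frac{b-a}{b}.$$

*Proof.* The set $u([0,\bar R])$ is compact, so it suffices to prove (i) and (ii) near one of its points $u^*$. As $u^*\notin S$, there is $v\in C$ with $c=\langle Au^*,u^*-v\rangle>0$. For $u(r)$ near $u^*$, (3.1) gives $m(r)\|v-u(r)\|\ge c/2$. This proves (i).

For (ii), put $\alpha=\langle Ap,p-p'\rangle$. If $\alpha\le0$, use pseudomonotonicity. Otherwise fix $\varepsilon\in(0,c)$ with $(c+\varepsilon)/(c-\varepsilon)\le1+\eta$, and set
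$$t=\frac{\alpha}{c-\varepsilon},\qquad p_t=p+t(v-p).$$
For $p,p'$ close enough to $u^*$, the number $t$ is small and
$$\langle Ap_t,p'-p_t\rangle\ge-\alpha+t\big(\langle Ap_t,p-v\rangle-L\|v-p\|\,\|p'-p\|\big)\ge-\alpha+t(c-\varepsilon)=0 .$$
Hence $\langle Ap',p'-p_t\rangle\ge0$. It follows that
$$\langle Ap',p-p'\rangle\le t\langle Ap',p-v\rangle\le t(c+\varepsilon)\le(1+\eta)\alpha .$$

For (iii), put $\chi=\langle\hat u(a),\hat u(b)\rangle$, so that $b\chi\ge a$ by Lemma 3.1. Apply (ii) with $p=u(a)$ and $p'=u(b)$, and use (3.1) at both points. We get
$$m(b)(b-a\chi)\le(1+\eta)m(a)(b\chi-a).$$
Thus $b\chi-a\ge(b-a)/\varkappa$, that is, $b(1-\chi)\le(1-1/\varkappa)(b-a)$. Both claims follow. □

**Lemma 3.3.** *We have $w_n-z_n=\lambda Ay_n+\nu_n$ with $\nu_n\in N_C(y_n)$, and $\|z_n-y_n\|\le\lambda\|Aw_n-Ay_n\|$. Moreover $C_{n+1}=C_n\cap H_n$, where*
$$\begin{aligned}H_n&=\{p:\langle w_n-z_n,p-y_n\rangle\le\sigma_n\}\\&=\{p:2\langle w_n-z_n,p-w_n\rangle\le-\|w_n-z_n\|^2-\pi_n\}\end{aligned}\tag{3.2}$$
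*and $\sigma_n\ge\frac{\mu^2}4\|w_n-y_n\|^2$. In particular,*
$$p\in C,\quad\langle Ay_n,p-y_n\rangle\le0\quad\Longrightarrow\quad p\in H_n.\tag{3.3}$$
*Finally, $r_2\le r_3\le\dots\le R$ and $x_n\to q$.*

*Proof.* For (1.3), the first assertions hold with $\nu_n=w_n-\lambda Aw_n-y_n$. For (1.2), $\nu_n$ is a nonnegative multiple of that vector, and the estimate follows from $y_n=P_{T_n}(w_n-\lambda Aw_n)$.

Expanding the squares gives (3.2), with
$$2\sigma_n=\mu\|w_n-y_n\|^2-(2-\mu)\|z_n-y_n\|^2\quad\text{or}\quad2\sigma_n=\mu^2\|w_n-y_n\|^2-\|z_n-y_n\|^2$$
for (1.2) and (1.3), respectively. The bound on $\sigma_n$ follows from $\|z_n-y_n\|\le\frac\mu2\|w_n-y_n\|$.

By (3.3) and Lemma 2.1, $S\subset C_n$. By (2.1), $r_n$ is nondecreasing for $n\ge2$ and $\{x_n\}$ is a Cauchy sequence. Also
$$(1-\mu)\|w_n-y_n\|^2\le\pi_n\le\|w_n-x_{n+1}\|^2\to0 .$$
So the limit is a fixed point of $P_C(I-\lambda A)$ of norm at most $R$, and it equals $q$. □

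The convergence assertion is the result of [15]. We have repeated it because we do not assume weak continuity.

**Lemma 3.4.** *Suppose that $|\theta_n|\le1$ for all $n$.*

(i) *$w_n,y_n\in B_{4R}$ and $\|y_n\|\le\|w_n\|+\lambda M$. If $\|y_n\|\le r\le R$, then $u(r)\in H_n$.*

(ii) *$r_2\le3M\lambda$ and $\|y_1\|,\|y_2\|\le\beta$.*

(iii) *For $n\ge3$, $\|w_n\|\le\min\{3r_n,\ r_n+3(r_n-r_{n-1})\}$.*

(iv) *If $n\ge2$ and $u(s)\in C_{n+1}$ for some $s\le r_n+\varepsilon$, then $r_{n+1}-r_n\le\varepsilon$ and $\|x_n-u(r_n)\|\le2\sqrt{2R\varepsilon}$.*

*Proof.* Part (i) follows from $\|w_n\|\le3R$, $P_C0=0$, Lemma 2.1 and (3.3). It gives $r_2\le\|y_1\|\le3M\lambda$, and then $\|y_2\|\le2r_2+\lambda+\lambda M\le\beta$. This proves (ii).

In (iii) the first bound is clear. The second follows from (2.1) and
$$\|w_n\|^2=r_n^2+\theta_n(r_n^2-r_{n-1}^2)+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2\le r_n^2+3(r_n^2-r_{n-1}^2).$$

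In (iv) we have $r_n\le r_{n+1}\le s$, and both $x_n$ and $u(r_n)$ are within $(s^2-r_n^2)^{1/2}$ of $u(s)$. □

By (iv), our task is to show that some point of the arc just ahead of $x_n$ has not been cut off.

### 3.2. General pseudomonotone mappings

We first replace the ball in Lemma 3.4(i) by a half-space.

**Lemma 3.5.** *Suppose that all $|\theta_k|\le1$. If $\beta\le r<R$, $\|w_n\|\le3r$ and $\langle\hat u(r),w_n\rangle+\beta\le r$, then $u(r)\in H_n$.*

*Proof.* Write $u=u(r)$. If $\langle\hat u,y_n\rangle\le r$, then $\langle Au,y_n-u\rangle\ge0$ by (3.1). Pseudomonotonicity and (3.3) then give the claim.

Otherwise $\langle\hat u,w_n-y_n\rangle\le-\beta$. We have $\|\nu_n-(w_n-y_n)\|\le3\lambda M$, and $\langle\nu_n,y_n\rangle\ge0$ because $0\in C$. Hence
$$\langle\nu_n,u-y_n\rangle\le\langle\nu_n,u\rangle\le-5\lambda Mr .$$
Since $\|y_n\|\le4r$, also $\lambda\langle Ay_n,u-y_n\rangle\le5\lambda Mr$. Adding the two estimates gives $u\in H_n$. □

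**Theorem 3.6.** *Assume (C1)–(C3). If $\theta<\sqrt3/2$, the class $|\theta_n|\le\theta$ has property $(\mathrm P_1)$.*

*Proof.* The function $t\mapsto4t(1+t)/(3+4t)$ increases on $[0,1]$, and its value $Q$ at $\theta$ is less than $1$ precisely because $4\theta^2<3$. Fix $Q<Q_1<Q_2<1$. Choose $\gamma>0$ so large that
$$Q+40\sqrt{1-1/\varkappa}\le Q_1\varkappa^\gamma\qquad(\varkappa\ge1),\tag{3.4}$$
and then $\eta>0$ with $Q_1(1+\eta)^\gamma\le Q_2$. Given $R'<R$, apply Lemma 3.2 with $\bar R=(R+R')/2$.

**Step 1. A surviving part of the arc.** Put $s_3=2\beta$. For $n\ge3$, let $s_{n+1}$ be the least $s\in[s_n,R]$ such that
$$\langle\hat u(r),w_n\rangle+\beta\le r\qquad\text{for all }r\in(s,R].$$
By induction, using Lemmas 3.4 and 3.5 and the continuity of $u$,
$$u([s_n,R])\subset C_n,\qquad r_n\le s_n\qquad(n\ge3).$$
Define
$$\Psi_n=s_n-\langle\hat u(s_n),x_{n-1}\rangle .$$
Then $s_n-r_{n-1}\le\Psi_n\le s_n$.

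Call $k\ge3$ a *record* if $s_{k+1}>s_k$. At a record, minimality and continuity give
$$s_{k+1}\le\langle\hat u(s_{k+1}),w_k\rangle+\beta .\tag{3.5}$$
With Lemma 3.4(iii), this yields
$$s_{k+1}-r_{k-1}\le4\Psi_k+\beta .\tag{3.6}$$
Inequality (3.6) clearly holds at the other indices $k\ge3$ too.

**Step 2. The estimate after a record.** Let $k$ be a record, let $a=s_k$ and $b=s_{k+1}$, and let $n>k$ satisfy $s_n=b$. Suppose that $b\le\bar R$ and $b^2-a^2\le\delta^2$. With $\varkappa$ as in Lemma 3.2(iii) and $\zeta=\sqrt{1-1/\varkappa}$, we claim that
$$\Psi_n\le(Q+40\zeta)\Psi_k+12\beta .\tag{3.7}$$

For $2\le i\le n$, write $x_i=h_i\hat u(b)+e_i$ with $e_i\perp u(b)$. Since $u(b)\in C_i$, (2.1) gives $h_i\ge0$ and $\|e_i\|^2\le h_i(b-h_i)$. Note that $\Psi_n=b-h_{n-1}$. When $h_i>0$, put $\xi_i=\|e_i\|/\sqrt{h_i}$.

Suppose that $2\le i\le n-1$ and $h_i>h_{n-1}$. Then $\|e_{n-1}\|^2\le h_i\Psi_n$, so $\langle x_i,x_{n-1}\rangle\ge\|x_i\|^2$ implies
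$$h_i-h_{n-1}\le\xi_i\sqrt{\Psi_n}-\xi_i^2 .\tag{3.8}$$

If $\theta_k<0$, then $w_k$ lies between $x_{k-1}$ and $x_k$. By (3.5), $b\le h_i+\beta$ for $i=k-1$ or $i=k$. By (3.8), $h_i-h_{n-1}\le\Psi_n/4$. Hence $\Psi_n\le4\beta/3$, and (3.7) holds.

Now let $\theta_k\ge0$. Then (3.5) reads
$$b\le h_k+\theta_k(h_k-h_{k-1})+\beta ,\tag{3.9}$$
so $h_k\ge(b-\beta)/2\ge b/4$. Put $Y=4\Psi_k+\beta$. For $i\in\{k-1,k\}$, (2.1), (3.6) and Lemma 3.2(iii) give
$$\|e_i\|^2\le\|x_i-u(b)\|^2\le2bY,\qquad\|\hat u(a)-\hat u(b)\|^2\le2\zeta^2Y/b .$$
Therefore $\langle\hat u(a),x_i\rangle\le h_i+2\zeta Y$.

For $i=k-1$, this says $h_{k-1}\ge a-\Psi_k-2\zeta Y$. For $i=k$, combine it with $\|x_k\|^2\le a\langle\hat u(a),x_k\rangle$ and divide by $h_k\ge a/4$, to get $h_k+\xi_k^2\le a+8\zeta Y$. Thus
$$h_k-h_{k-1}\le\Psi_k+10\zeta Y-\xi_k^2 .$$
Insert this into (3.9). Use (3.8) if $h_k>h_{n-1}$, and maximize over $\xi_k$. In either case,
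$$\begin{aligned}\Psi_n&\le\theta_k(\Psi_k+10\zeta Y)+(h_k-h_{n-1})-\theta_k\xi_k^2+\beta\\&\le\theta_k(\Psi_k+10\zeta Y)+\frac{\Psi_n}{4(1+\theta_k)}+\beta .\end{aligned}$$
Hence $\Psi_n\le Q(\Psi_k+10\zeta Y)+4\beta/3$, which implies (3.7).

**Step 3. Absorbing the rotation of the arc.** We show by induction that, for small $\lambda$,
$$m(s_n)^\gamma\,\Psi_n\le\frac{12M^\gamma\beta}{1-Q_2}\qquad\text{whenever }s_n\le\bar R.\tag{3.10}$$
This is clear if $s_n=s_3$. Otherwise let $k$ be the last record before $n$. The induction hypothesis and Lemma 3.2(i) give $\Psi_k\le K_0\beta$, where $K_0=12(M/m_0)^\gamma/(1-Q_2)$. By (3.6), Step 2 applies as soon as $2R(4K_0+1)\beta\le\delta^2$. Then (3.4) and (3.7) give
$$m(s_n)^\gamma\Psi_n\le Q_2\,m(s_k)^\gamma\Psi_k+12M^\gamma\beta ,$$
and (3.10) follows.

Consequently $s_n\le\bar R$ implies $s_{n+1}\le r_n+(4K_0+1)\beta$. If also $r_n\le R'$ and $\lambda$ is small, then $s_{n+1}\le\bar R$. So this bound on $s_{n+1}$ holds for every $n\ge3$ with $r_n\le R'$, and it is trivial for $n=2$. Lemma 3.4(iv) completes the proof. □

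### 3.3. Gradient mappings

Let $A=\nabla f$, where $f$ need not be convex, and put $\phi(r)=f(u(r))$. By (2.2) and Lemma 3.1, $u(r)$ is the unique minimizer of $f$ on $C\cap B_r$, and $q$ minimizes $f$ on $C$. So $\phi$ is continuous and strictly decreasing.

**Lemma 3.7.** *Let $\eta\le1$, and let $m_0,\delta$ be as in Lemma 3.2.*

(i) *Let $r\le\bar R$, and let $p,p'\in C$ be within $\delta$ of $u(r)$. If $0<\tau<1$ and $p_\tau=p+\tau(p'-p)$ satisfies $f(p_\tau)>f(p')$, then*
$$f(p_\tau)-f(p')\le(1+\eta)\frac{1-\tau}{\tau}\big(f(p)-f(p_\tau)\big).$$

(ii) *For $0\le s<r\le R$ we have $\phi(s)-\phi(r)\le M(r-s)$. If $r\le\bar R$, then also $\phi(s)-\phi(r)\ge\frac{m_0}2(r-s)$.*

*Proof.* Let $\psi(t)=f(p+t(p'-p))$. By Lemma 3.2(ii), $-\psi'(t')\le(1+\eta)(-\psi'(t))^+$ for $t<t'$. The mean value theorem on $[0,\tau]$ and on $[\tau,1]$ gives (i).

The upper bound in (ii) follows from $\phi(s)\le f(\frac sr u(r))$. For the lower bound we may subdivide $[s,r]$ and assume $r^2-s^2\le\delta^2$. With $p=u(s)$ and $p'=u(r)$, (3.1) gives $-\psi'(1)\ge m_0(r-s)$. Hence $-\psi'\ge m_0(r-s)/2$ on $[0,1]$. □

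**Theorem 3.8.** *Assume (C1)–(C3) and $A=\nabla f$. If $\theta<1$, the class $|\theta_n|\le\theta$ has property $(\mathrm P_1)$.*

*Proof.* Choose $\theta'\in(\theta,1)$ and $\eta\in(0,1]$ with $\gamma=(1+\eta)(1+\theta')<2$. Apply Lemma 3.2 with $\bar R=R'$.

**Step 1. Surviving level sets.** For $y\in C$, let $\ell(y)$ be the least $r\in[0,R]$ with $\phi(r)\le f(y)$. Then $\ell(y)\le\|y\|$. Call an index $n$ *shallow* if
$$\|w_n-y_n\|^2\le68M\mu^{-2}\lambda\|y_n\| .$$
We define a new sequence $\{s_n\}$ by $s_3=2\beta$ and
$$s_{n+1}=\begin{cases}\max\{s_n,\ell(y_n)\},&n\text{ shallow},\\ s_n,&\text{otherwise}.\end{cases}$$
We claim that, for $n\ge3$,
$$p\in C,\quad f(p)\le\phi(s_n),\quad\|p\|\le16s_n\quad\Longrightarrow\quad p\in C_n.\tag{3.11}$$
Let $i<n$. If $\ell(y_i)\le s_n$, then $f(p)\le f(y_i)$, so $p\in H_i$ by (2.2) and (3.3). Otherwise $i\ge3$, the index $i$ is not shallow, and $\|y_i\|>s_n$. Then Lemma 3.3 gives
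$$\langle w_i-z_i,p-y_i\rangle\le17\lambda M\|y_i\|\le\sigma_i .$$
This proves (3.11). In particular, $u(s_n)\in C_n$ and $r_n\le s_n$.

Let $k_1<k_2<\cdots$ be the indices $k\ge3$ with $s_{k+1}>s_k$. Put
$$t_0=0,\qquad t_j=r_{k_j},\qquad b_1=s_3,\qquad b_{j+1}=s_{k_j+1}.$$
Then $t_j\le b_j=s_{k_j}$ and $f(y_{k_j})=\phi(b_{j+1})$. From $2\beta\le\|y_{k_j}\|\le3t_j+\lambda M$ we get $t_j\ge\lambda M$ for $j\ge1$. Lemma 3.4 now gives
$$b_{j+1}\le\|y_{k_j}\|\le\min\{4t_j,\ t_j+3(t_j-t_{j-1})+\lambda M\}.\tag{3.12}$$

**Step 2. The position of the next query.** Write $x=x_{k_j}$, $w=w_{k_{j+1}}$, $y=y_{k_{j+1}}$ and $g=t_{j+1}-t_j$. For $k_j\le i\le k_{j+1}$, we have $t_j\le\langle\hat x,x_i\rangle\le t_{j+1}$. Together with (2.1) and $t_{j+1}\le4t_j$, this gives
$$\langle\hat x,w\rangle\le t_j+(1+\theta)g,\qquad\|w-x\|\le2\sqrt{5t_jg}.$$

Let $\nu=w-\lambda Aw-y\in N_C(y)$. The index $k_{j+1}$ is shallow and $\|y\|\le16t_j$, so $\|w-y\|$ and $\|\nu\|$ are $O(\sqrt{\lambda t_j})$. Since $\langle\nu,y\rangle\ge0$,
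$$-\langle\hat x,\nu\rangle\le\frac{\langle y-x,\nu\rangle}{t_j}\le O\big(\lambda+\sqrt{\lambda g}\big).$$
Hence there is a constant $K_1>16M$ such that
$$g\ge K_1\lambda\quad\Longrightarrow\quad\langle\hat x,y\rangle\le t_j+(1+\theta')g.\tag{3.13}$$

**Step 3. A multiplicative Lyapunov function.** Keep this notation. Suppose that $g\ge K_1\lambda$, that $0\le s<t_j\le R'$, and that $\|y\|^2-s^2\le\delta^2$. Since $f(y)<\phi(s)$, (2.2) and (3.1) give $\langle u(s),y-u(s)\rangle\ge0$. Hence $\|y-u(s)\|\le\delta$.

We have $\phi(s)>\phi(b_j)>\phi(b_{j+2})=f(y)$. Choose $\tau\in(0,1)$ so that $p=u(s)+\tau(y-u(s))$ satisfies $f(p)=\phi(b_j)$. By (3.11), $p\in C_{k_j}$, so $\langle\hat x,p\rangle\ge t_j$. With (3.13), this yields
$$(1-\tau)(t_j-s)\le\tau(1+\theta')g .$$
Put $F_i=\phi(s)-\phi(b_i)$ and $G_i=t_i-s$. Lemma 3.7(i) and Bernoulli's inequality give
$$F_{j+2}\le F_j\Big(1+\frac{\gamma g}{G_j}\Big)\le F_j\Big(\frac{G_{j+1}}{G_j}\Big)^\gamma .$$
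Equivalently,
$$\frac{F_{j+1}F_{j+2}}{G_{j+1}^{\gamma}}\le\frac{F_jF_{j+1}}{G_j^{\gamma}}.\tag{3.14}$$

**Step 4. Runs of long steps are short.** Let $J\ge1$ satisfy $t_J\le R'$. Let $i\le J$ be the largest index with $t_i-t_{i-1}<K_1\lambda$. It exists because $t_1\le2\beta$. Take $s=t_i-\lambda\ge0$, so that $G_i=\lambda$. By (3.12) and Lemma 3.7(ii),
$$F_i\le F_{i+1}\le K_2\lambda,\qquad F_{j+1}\ge F_j\ge\frac{m_0}2G_j\quad(i\le j\le J),$$
where $K_2=M(3K_1+M+1)$. Put
$$K_3=\max\big\{K_1,\ (2K_2/m_0)^{2/(2-\gamma)}\big\}.$$

We claim that $G_j\le K_3\lambda$ for $i\le j\le J$. Suppose this is known up to some $j<J$. Then $t_l-t_{l-1}\le K_3\lambda$ for $i\le l\le j$. Two applications of (3.12) give $\|y_{k_{l+1}}\|\le s+O(\lambda)$ for these $l$, with a constant depending only on $K_3$ and $M$. So for small $\lambda$, (3.14) holds at the indices $i,\dots,j$. Therefore
$$\frac{m_0^2}{4}\,G_{j+1}^{2-\gamma}\le K_2^2\lambda^{2-\gamma}.$$
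Since $\gamma<2$, this gives $G_{j+1}\le K_3\lambda$ and proves the claim.

It follows that $t_J-t_{J-1}\le K_3\lambda$, and so $b_{J+1}\le t_J+(3K_3+M)\lambda$.

Finally, let $n\ge2$ and $r_n\le R'$. Then $s_{n+1}$ equals $s_3$ or some $b_{J+1}$ with $k_J\le n$. Thus $s_{n+1}\le r_n+O(\lambda)$, and Lemma 3.4(iv) applies. □

### 3.4. Inertia at and above one

**Theorem 3.9.** *Assume (C1)–(C3), $C=H$ and $A=\nabla f$ with $f$ convex. Then the class $0\le\theta_n\le1$ has property $(\mathrm P_{1/2})$.*

*Proof.* Put $D_n=f(x_{n-1})-f(x_n)$, so that $D_2\le4M^2\lambda$. For $n\ge2$, convexity gives
$$f(y_n)\ge f(w_n)-\lambda M^2\ge f(x_n)-D_n^+-\lambda M^2.\tag{3.15}$$
If $x_{n+1}\ne x_n$, the constraint defining $H_n$ is active at $x_{n+1}$. Then $\lambda\langle Ay_n,x_{n+1}-y_n\rangle=\sigma_n\ge0$, so $f(x_{n+1})\ge f(y_n)$. Hence in all cases
$$D_{n+1}\le D_n^++\lambda M^2\qquad(n\ge2).$$

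Suppose that $D_n=D>8M^2\lambda$. Going backwards, $D_{n-i}\ge D/2$ for $0\le i\le D/(2\lambda M^2)$, and these indices cannot reach $2$. The sum of these terms is at least $D^2/(4\lambda M^2)$. It telescopes to at most $2MR$. Thus $D_n^+=O(\sqrt\lambda)$.

By (3.15) and Lemma 3.4(ii), $f(y_i)\ge\phi(r_n)-O(\sqrt\lambda)$ for all $i\le n$. Let $r_n\le R'$, and use Lemma 3.7(ii) with $\bar R=(R+R')/2$. It gives $s=r_n+O(\sqrt\lambda)$ such that $\phi(s)\le f(y_i)$ for all $i\le n$. By (2.2) and (3.3), $u(s)\in C_{n+1}$. Now apply Lemma 3.4(iv). □

**Theorem 3.10.** *Assume (C1)–(C3), $x_1=x_0\in\operatorname{int}C$ and $\theta_n\equiv\theta>1$. There are $c,K>0$ such that, for every small $\lambda$, some $n\le K\log(1/\lambda)$ satisfies $r_{n+1}-r_n\ge c$.*

*Proof.* Note that $A0\ne0$. If $\varrho>0$ and $\lambda$ are small and $r_n\le\varrho$, then
$$y_n=w_n-\lambda Aw_n,\qquad z_n=w_n-\lambda Ay_n,\qquad\|Ay_n-A0\|\le\|A0\|/4 .$$
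Write $d_n=x_n-x_{n-1}$, and for $r_n\le\varrho$ put
$$v_n=-\frac{Ay_n}{\|Ay_n\|},\qquad\delta_n=\langle v_n,d_{n+1}\rangle .$$
Since $x_{n+1}\in H_n$, (3.2) gives
$$\delta_n\ge\theta\langle v_n,d_n\rangle+\lambda\|A0\|/4 .$$
In particular, $\delta_1\ge\lambda\|A0\|/4$. Also $\|v_n-v_{n-1}\|=O(\|d_n\|+\|d_{n-1}\|)$. So there is $K_0$, independent of small $\varrho$, with
$$\delta_n\ge\theta\delta_{n-1}-K_0\big(\|d_n\|^2+\|d_{n-1}\|^2\big)\qquad(n\ge2).\tag{3.16}$$

The optimality condition for the projection gives $x_{n+1}=\sum_{i\le n}\alpha_iv_i$, where $\alpha_i\ge0$ and $\alpha_i=0$ unless $x_{n+1}\in\partial H_i$. Each $v_i$ has inner product at least $1/2$ with $-A0/\|A0\|$, so $\alpha_n\le2r_{n+1}$. If $i<n$ and $\alpha_i>0$, then $\langle v_i,d_{n+1}\rangle\le0$ because $x_n\in H_i$. Hence $\langle x_{n+1},d_{n+1}\rangle\le2r_{n+1}\delta_n$ whenever $\delta_n\ge0$. By (2.1), in that case
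$$\|d_{n+1}\|^2\le2r_{n+1}\delta_n,\qquad r_{n+1}-r_n\le2\delta_n.\tag{3.17}$$

Choose $\varrho$ so that $\theta'=\theta-4K_0\varrho>1$. Since $d_1=0$, (3.16) and (3.17) show by induction that $\delta_n\ge\theta'\delta_{n-1}$ as long as $r_n\le\varrho$. But $\delta_n\le\|d_{n+1}\|\le R$. So the last index $N$ with $r_N\le\varrho$ is $O(\log(1/\lambda))$. By (3.17),
$$\varrho<r_{N+1}\le2\sum_{n\le N}\delta_n\le\frac{2\theta'}{\theta'-1}\|d_{N+1}\| .$$
Finally, $r_{N+1}-r_N\ge\|d_{N+1}\|^2/(2R)$ by (2.1). □

**Remark 3.11.** The theorems have the following consequences.

1. If $\operatorname{dist}(x_n,S)\le R/2$, then $r_n\ge R/2$. Since $r_2=O(\lambda)$, property $(\mathrm P_\alpha)$ forces $n\ge c\lambda^{-\alpha}$. Under Theorems 3.6 and 3.8, no choice of inertial parameters, even an adaptive one, halves the distance to $S$ in fewer than $c/\lambda$ iterations.
2. All points $x_n$ and $u(r)$ of norm greater than $R'$ lie within $(R^2-R'^2)^{1/2}$ of $q$. So $(\mathrm P_\alpha)$ implies that, as $\lambda\to0$, the longest step tends to zero and the set of iterates converges to the whole arc in the Hausdorff distance. Both conclusions fail in Theorem 3.10.
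3. The assumption $x_0\in C$ cannot be dropped. Otherwise $\|w_1-x_2\|^2\ge\pi_1$ shows that the first step does not vanish with $\lambda$.

## 4. Examples

Both examples have $C=H$ and $x_0=0$, and both apply to (1.2) and to (1.3).

**Example 4.1** (the exponents are optimal). Let $H=\mathbb R^2$, $R=10^6$ and
$$A(\xi,h)=\big(\xi,\ \max\{-1,h-R\}\big).$$
This is the $1$-Lipschitz gradient of a convex function, and $u(r)=(0,r)$. Let $\theta_n\equiv\theta\in\{0,1\}$, and put
$$N=\lambda^{-1/(1+\theta)},\qquad N_1=\lceil24N\rceil,\qquad x_1=(\lambda\,4000^{-N_1},\,0).$$
We show that there is $\varepsilon>0$ such that, for all small $\lambda$, some iterate with $r_n\le R/2$ is farther than $\sqrt{\varepsilon/N}$ from the arc. This distance has order $\lambda^{1/2}$ for $\theta=0$ and $\lambda^{1/4}$ for $\theta=1$.

Write $x_n=(\xi_n,h_n)$, $v_n=h_n-h_{n-1}$ and $\omega_n=(1+\theta)\xi_n-\theta\xi_{n-1}$. As long as $|\omega_n|\le1/2$ and $h_n+\theta v_n\le R-2$, (3.2) gives
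$$H_n=\{(\xi,h):h\ge h_n+\theta v_n+(1-\lambda)\omega_n(\xi-\omega_n)+\epsilon_n\},\qquad\lambda/2\le\epsilon_n\le2\lambda .$$
Consider the assertion
$$x_{n+1}=P_{H_n}0\ne0,\qquad\tfrac14\lambda n^\theta\le v_{n+1}\le2\lambda n^\theta.\tag{4.1}$$
Its first part implies
$$\xi_{n+1}=-(1-\lambda)h_{n+1}\omega_n,\qquad v_{n+1}=\theta v_n+\epsilon_n-E_n,\qquad0\le E_n\le(1+h_{n+1})\omega_n^2.\tag{4.2}$$

While (4.1) holds, the signs of the $\xi_n$ alternate, and
$$\tfrac18(n/N)^{1+\theta}\le h_{n+1}\le2(n/N)^{1+\theta},$$
$$\tfrac23h_{n+1}|\xi_n|\le|\xi_{n+1}|\le3h_{n+1}\max\{|\xi_n|,|\xi_{n-1}|\}.$$
Hence $|\xi_{n+1}|\le\lambda$ for $n\le N_1$, and $|\xi_{n+1}|\ge2|\xi_n|$ for $n\ge N_1$. Since $N_1!\ge N^{N_1}$, also
$$|\xi_{N_1+1}|\ge\lambda\,48000^{-N_1}\ge2^{-17N_1}.$$
So if (4.1) held for all $n\le18N_1$, we would have $|\xi_{18N_1+1}|\ge1$. In this range of $n$ we have $h_{n+1}\le405000$.

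It remains to check that (4.1) holds at $n\le18N_1$ if it holds at all earlier indices and $Z=\max_{i\le n}\xi_i^2\le\varepsilon/N$. For $\lambda\le\varepsilon$, the bounds above give
$$Z\le\varepsilon\lambda n^\theta,\qquad\sum_{i\le n}\xi_i^2\le n\lambda^2+2Z .$$
Take $\varepsilon$ to be a sufficiently small absolute constant. Then $0\notin H_n$, so the candidate $P_{H_n}0$ satisfies (4.2). The upper bound in (4.1) follows from $E_n\ge0$. The lower bound follows because $E_n=O(\varepsilon\lambda)$ if $\theta=0$, and $\sum_{i\le n}E_i=O(\varepsilon\lambda n)$ if $\theta=1$.

For $i<n$, we have $x_n\in H_i$ and $|\omega_i|\,|\xi_{n+1}-\xi_n|=O(Z)$, which is at most $v_{n+1}$. So the candidate lies in $C_n$ and is indeed $x_{n+1}$.

Thus some first $n\le18N_1+1$ has $\xi_n^2>\varepsilon/N$, and $r_n\le R/2$ there. Moreover, (4.1) at $n=N_1$ gives a radial increment of order $1/N$. Hence neither exponent in (1.4) can be improved in Theorems 3.6, 3.8 and 3.9.

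**Example 4.2** (the constants depend on the problem). Let $\theta>3/4$. For every small $\lambda$ we construct a convex problem with $L=1$ and $1\le R\le2$, and parameters $\theta_n\in[0,\theta]$, for which $r_n$ grows geometrically from at most $\lambda$ to $1$. The ratio depends only on $\theta$.

Let $\{\mathbf e_k\}_{k\in\mathbb Z}$ be orthonormal, let $\varrho>1$, and put
$$X_n=\sum_{k<n}\varrho^k\mathbf e_k+\tfrac12\varrho^n\mathbf e_n,\qquad N=\Big\lceil\frac{\log(1/\lambda)}{\log\varrho}\Big\rceil .$$
For $1\le n\le N+1$, set $x_n=X_{n-N-1}/\|X_0\|$, so that $\|x_n\|=\varrho^{n-N-1}$. For $1\le i\le N$, let
$$l_i(p)=\langle x_{i+1},x_{i+1}-p\rangle .$$
Then $l_i(x_i)>0$ and $l_i(x_{i+1})=0$, while $l_i(x_j)$ has the same negative value for all $j\ge i+2$.

The equation $l_n(w_n)=0$ determines an inertial parameter $\theta_n^0$ and a point $w_n^0$. A direct computation gives
$$0<\theta_1^0<\varrho^2-1,\qquad\theta_n^0=\frac{2+\varrho^2}{2+2\varrho^{-2}}\quad(n\ge2).$$
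Fix $\varrho$ so close to $1$ that these numbers are less than $\theta$. The signs listed above show that $l_i(w_n^0)<0$ for $i<n$. Also $l_i(2x_{N+1})<0$ for all $i$.

Choose $\varepsilon>0$ smaller than the moduli of all these values. Then choose $c_1\gg c_2\gg\dots\gg c_N>0$ so that
$$F=\max\{0,\ c_1(l_1+\varepsilon),\dots,c_N(l_N+\varepsilon)\}$$
equals $c_n(l_n+\varepsilon)$ near $w_n^0$. Note that $2x_{N+1}$ minimizes $F$.

Let $F_\gamma$ be the Moreau envelope of $F$, with $\gamma$ so small that $\nabla F_\gamma=-c_nx_{n+1}$ near each $w_n^0$. Put $A=\tau\nabla F_\gamma$ with $0<\tau\le\gamma$. This mapping is $1$-Lipschitz, and $R\le2$. For small $\tau$ and $w_n$ near $w_n^0$, (3.2) becomes
$$H_n=\{p:l_n(p)\le l_n(w_n)-\kappa\lambda\tau c_n\|x_{n+1}\|^2\},$$
where $\kappa=1-\mu/2$ for (1.2) and $\kappa=1-\mu^2/2$ for (1.3).

The number $l_n(w_n)$ is a strictly decreasing affine function of $\theta_n$. So for small $\tau$, a value of $\theta_n$ slightly below $\theta_n^0$ makes $H_n=\{l_n\le0\}$. The algorithm then produces exactly $x_2,\dots,x_{N+1}$, and in particular $R\ge1$.

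Thus inertia below $1$ can carry the iterates a fixed distance in $O(\log(1/\lambda))$ iterations. By Theorem 3.8, no single gradient problem allows this for arbitrarily small $\lambda$.

## 5. Final remarks

The algorithms of [15] converge for every bounded inertial sequence, but their behavior for small step sizes changes at a critical amount of inertia. For a fixed problem with a feasible start, subcritical inertia leaves the iterates near the Tikhonov arc, moving outward at speed $O(\lambda)$ away from the solution set. The critical value is $1$ for pseudomonotone gradients and at least $\sqrt3/2$ for all Lipschitz pseudomonotone mappings.

We have not decided the range $\sqrt3/2\le\theta\le1$ for mappings that are not gradients. For gradients, the endpoint $\theta=1$ is settled only in the unconstrained convex case with nonnegative parameters.
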